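# Sharp semilocal convergence criteria for two variants of Newton's method on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-step Newton method and the Newton–secant method for one real equation. Zheng, Bai and Liu proved their cubic semilocal convergence when the Kantorovich parameter satisfies $\alpha<6\sqrt2-8$ and $\alpha<1/2$, respectively. We show that the bound $1/2$ is needed only for a one-sided center-Lipschitz parameter $\alpha_0$, where it guarantees that a root exists. Let $0<\alpha_0\le1/2$. Then the two-step method converges if $\alpha<2$. The Newton–secant method converges under a merely one-sided Lipschitz condition if $\alpha<c(\alpha_0)$, where $c$ is an explicit algebraic function with $8-5\alpha_0<c(\alpha_0)<8.02-5\alpha_0$. The hypotheses are imposed only on the interval known to contain the root, and under these hypotheses neither threshold can be raised, for any $\alpha_0$. The convergence is cubic when $\alpha_0<1/2$ and the derivative is Lipschitz continuous. Error estimates and examples are given.

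*Keywords:* Nonlinear equation; Two-step Newton method; Newton–secant method; Cubic semilocal convergence; Center-Lipschitz condition

## 1. Introduction

Consider the equation
$$f(x)=0, \tag{1.1}$$
where $f$ is a continuously differentiable real function of a real variable. The Newton point of an approximation $x_n$ is
$$y_n=x_n-\frac{f(x_n)}{f'(x_n)}. \tag{1.2}$$
The additional value $f(y_n)$ gives two classical third-order schemes (see [11]). They are the two-step Newton method
$$x_{n+1}=y_n-\frac{f(y_n)}{f'(x_n)} \tag{1.3}$$
and the Newton–secant method
$$x_{n+1}=x_n-\frac{y_n-x_n}{f(y_n)-f(x_n)}\,f(x_n). \tag{1.4}$$
If $x_n$ is a root, we set $x_{n+1}=x_n$.

Let $\alpha$ denote the Kantorovich parameter. Zheng, Bai and Liu [12] proved cubic semilocal convergence of (1.3) for $\alpha<6\sqrt2-8$, and of (1.4) for $\alpha<1/2$. In Banach spaces, (1.3) is known to converge for $\alpha\le1/2$. See Potra and Pták [9], and see [1,6] for more general majorants.

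The constant $1/2$ cannot be raised without further information, because the root may disappear. The usual further information is a center-Lipschitz constant, which alone controls the existence of a root (see [2]). Magreñán and Argyros [7] used such constants to weaken the criteria for two-step methods, and Argyros and George [3] used restricted domains. This approach leaves a gap between existence and convergence. At the existence threshold, the standard majorizing sequence for (1.3) works only if the two Lipschitz constants coincide (Remark 2.1).

In this paper we find exact thresholds in the real setting of [12]. Suppose that $f(x_0)f'(x_0)\ne0$. Both methods commute with affine changes of the variable and with scaling of $f$. Replacing $f$ by $\pm f(x_0\pm x)/f'(x_0)$, we may assume that
$$x_0=0,\qquad f(0)=-\eta<0,\qquad f'(0)=1. \tag{1.5}$$
Let $K_0>0$ and $\alpha_0=K_0\eta\le1/2$. Define the majorant function and its negative slope by
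$$h(t)=\frac{K_0}{2}t^2-t+\eta,\qquad \mu(t)=-h'(t)=1-K_0t. \tag{1.6}$$
With $m=\sqrt{1-2\alpha_0}$, the roots of $h$ are $t^*=(1-m)/K_0$ and $t^{**}=(1+m)/K_0$. Moreover, $\mu^2=m^2+2K_0h$.

Put $J=[0,t^*]$. Throughout the paper, $f\in C^1(J)$ satisfies (1.5) and the one-sided center condition
$$f'(x)\ge 1-K_0x,\qquad x\in J. \tag{1.7}$$
The restriction $\alpha_0\le1/2$ is unavoidable, since otherwise $f=-h$ has no real root. For (1.3) we also assume
$$|f'(y)-f'(x)|\le K|y-x|,\qquad x,y\in J. \tag{1.8}$$
For (1.4) we assume only
$$f'(y)-f'(x)\ge-K(y-x),\qquad x,y\in J,\quad x<y. \tag{1.9}$$
In both cases $K>0$ and $\alpha=K\eta$. The hypotheses of [12] imply these conditions with $K_0=K$.

We prove that the exact threshold for $\alpha$ is $2$ for (1.3), and is $c(\alpha_0)\approx8-5\alpha_0$ for (1.4). Thus at $\alpha_0=1/2$ the methods tolerate $K<4K_0$ and $K\le11K_0$, respectively. For (1.3) we also treat the usual two-sided center condition, with a criterion that is exact for $\sqrt2-1\le\alpha_0\le1/2$.

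The constant $2$ recalls Mysovskikh's theorem for Newton's method (see [8]). That theorem uses a uniform bound on $1/f'$, which (1.7) does not supply at $\alpha_0=1/2$. Our proofs use the order of the real line. For Newton's method, arguments that obtain convergence by excluding oscillation about the root appear in Kahan [5] and Thorlund-Petersen [10].

Call $x\in J$ *admissible* if $|f(x)|\le h(x)$, and put
$$N(t)=t+\frac{h(t)}{\mu(t)},\qquad E(r)=\frac{\sqrt{m^2+2K_0r}-m}{K_0}.$$
The function $E$ is increasing and concave, $E(0)=0$, and $E(h(t))=t^*-t$ on $J$.

**Lemma 1.1.** *The function $f$ is strictly increasing and has a unique root $x^*\in J$. Moreover:*

(a) *$f+h\ge0$ on $J$, so every $x\in[0,x^*]$ is admissible;*

(b) *if $x$ is admissible, then $f'(x)^2\ge\mu(x)^2\ge m^2+2K_0|f(x)|$ and $|x-x^*|\le E(|f(x)|)$;*

(c) *if $0\le x<x^*$ and $w=|f(x)|/f'(x)$, then $x+w\le N(x)<t^*$ and $K_0w\le\mu(x)/2$.*

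**Proof.** By (1.7), $f'>0$ on $[0,t^*)$, and $f+h$ is nondecreasing with value $0$ at $0$. Hence $f(t^*)\ge0$, which gives the first assertion and (a).

The first part of (b) follows from $\mu^2=m^2+2K_0h$. Since $f$ increases and $h$ decreases, all points between an admissible $x$ and $x^*$ are admissible. Therefore
$$E(|f(x)|)=\left|\int_{x^*}^x\frac{f'(t)\,dt}{\sqrt{m^2+2K_0|f(t)|}}\right|\ge|x-x^*|.$$
For (c), use $w\le h(x)/\mu(x)$, $h(x)=\int_x^{t^*}\mu<\mu(x)(t^*-x)$ and $2K_0h\le\mu^2$. □

## 2. Sharp semilocal convergence of (1.3)

Assume (1.8) in this section. Let $x\ne x^*$ be admissible, so that $x<t^*$. Let $y$ be its Newton point and $x_+$ its successor under (1.3). Write
$$d=f'(x),\qquad w=\frac{|f(x)|}{d},\qquad a=\frac{Kw}{d},\qquad \Phi(a)=\min\Big\{\frac a2,\ \frac{a^2}{2}+\frac{a^3}{8}\Big\}.$$

**Lemma 2.1.** *If $a<2$, then $y,x_+\in J$ and $|f(x_+)|\le\Phi(a)|f(x)|$.*

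**Proof.** Put $g(s)=-f(x+s(y-x))/f(x)$ on the largest interval $[0,S]$ for which the argument lies in $J$. Then $g$ is increasing, $g(0)=-1$, $g'(0)=1$, and $g'$ has Lipschitz constant $a$. If $x>x^*$, then $f(x)\le h(x)<\eta$, so
$$g(S)=\eta/f(x)>1. \tag{2.1}$$

First we show that $S>1$. For $x<x^*$ this is Lemma 1.1(c). For $x>x^*$ it follows from (2.1), because $g(s)\le s-1+as^2/2<1$ for $s\le\min\{S,1\}$. Thus $y\in J$. The number $e=g(1)$ satisfies $|e|\le a/2<1$, and $x_+$ corresponds to $s=1-e$. If $e\ge0$, then $x_+$ lies between $x$ and $y$.

Suppose that $e=-\rho<0$. The error bound for linear interpolation at $0$ and $1$ gives
$$-\rho\le g(s)\le-\rho+(1-\rho)(s-1)+\frac a2s(s-1)\le\rho,\qquad 1\le s\le\min\{S,1+\rho\}. \tag{2.2}$$
If $x>x^*$, then (2.1) and (2.2) force $S>1+\rho$. If $x<x^*$, then $y<x^*$ and $d\ge\mu(y)$, so $x_+\le N(y)<t^*$. Hence $x_+\in J$ in every case.

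Finally,
$$|g(1-e)|=\left|\int_{1-e}^1(1-g'(s))\,ds\right|\le a|e|\Big(1-\frac e2\Big)\le\frac{a^2}2+\frac{a^3}8.$$
If $e\ge0$, then also $ae(1-e/2)\le a/2$. If $e<0$, then (2.2) gives $|g(1-e)|\le\rho\le a/2$. □

The next lemma takes the place of the usual summation of step lengths. It shows that admissibility survives when a step crosses the root.

**Lemma 2.2.** *If $a<2$, then $x_+$ is admissible.*

**Proof.** If $x>x^*$, then $x_+<x$ and $|f(x_+)|\le f(x)\le h(x)\le h(x_+)$. By Lemma 1.1(a), it remains to treat $x<x^*<x_+$. In this case $f(y)\ne0$. Put $z=|f(y)|/d$, so that $z<w$.

*Case 1: $f(y)>0$.* Here $x_+=y-z$, and
$$f(x_+)\le z(d-\mu(y)),\qquad h(x_+)\ge h(y)+z\mu(y).$$
Lemma 1.1(c) gives $K_0w\le\mu(y)$. Since $h(x)\ge wd$,
$$h(y)=h(x)-w\big(\mu(y)+K_0w/2\big)\ge w(d-2\mu(y)).$$
As $h(y)\ge0$ and $0<z<w$, it follows that $h(y)\ge z(d-2\mu(y))$. Hence $h(x_+)\ge f(x_+)$.

*Case 2: $f(y)<0$.* Here $x_+=y+z$. Put $\varphi=f+h$ and $\Lambda=K+K_0$. Then $\varphi\ge0$, $\varphi'\ge0$, $\varphi'(0)=0$, and $\varphi'$ has Lipschitz constant $\Lambda$. So $\tau=\varphi'(y)/\Lambda\le y$, and we have Glaeser's inequality (cf. [4]):
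$$\varphi(y)\ge\int_0^\tau\varphi'(y-s)\,ds\ge\int_0^\tau(\varphi'(y)-\Lambda s)\,ds=\frac{\varphi'(y)^2}{2\Lambda}.$$
Consequently,
$$\varphi(x_+)\le\varphi(y)+\varphi'(y)z+\frac\Lambda2z^2\le2\varphi(y)+\Lambda z^2.$$
Using $\varphi(y)=h(y)-dz$ and $h(x_+)=h(y)-\mu(y)z+K_0z^2/2$, we get
$$f(x_+)-h(x_+)=\varphi(x_+)-2h(x_+)\le z\big[Kz-2(d-\mu(y))\big].$$
Now $dz=wd-\int_x^yf'\le w(d-\mu(y))$. Thus $Kz\le a(d-\mu(y))$, and the bracket is nonpositive. □

Define
$$r_0=\eta,\qquad a_n=\frac{Kr_n}{m^2+2K_0r_n},\qquad r_{n+1}=\Phi(a_n)r_n. \tag{2.3}$$

**Theorem 2.1.** *Let $f$ satisfy* (1.5), (1.7) *and* (1.8), *with $0<\alpha_0\le1/2$ and $\alpha<2$. Then the points $x_n,y_n$ of* (1.3) *remain in $J$, the sequence $\{x_n\}$ converges to $x^*$, and*
$$|f(x_n)|\le r_n\le(\alpha/2)^n\eta,\qquad |x_n-x^*|\le E(r_n). \tag{2.4}$$
*If $\alpha_0<1/2$, the convergence is cubic:*
$$|f(x_{n+1})|\le\frac{K^2}{m^4}|f(x_n)|^3,\qquad r_{n+1}\le\frac{K^2}{m^4}r_n^3. \tag{2.5}$$
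*For every $\alpha_0\in(0,1/2]$ and $\alpha\ge2$, there is a function satisfying* (1.5), (1.7) *and* (1.8) *for which* (1.3) *does not converge to a root.*

**Proof.** The functions $\Phi$ and $r\mapsto Kr/(m^2+2K_0r)$ are nondecreasing, and $a_0=\alpha$. Hence $a_n\le\alpha$ and $r_{n+1}\le(\alpha/2)r_n$.

The point $x_0$ is admissible. Suppose that $x_n\ne x^*$ is admissible and $|f(x_n)|\le r_n$. By Lemma 1.1(b), its parameter $a$ is at most $a_n<2$. By Lemmas 2.1 and 2.2, $x_{n+1}$ is admissible and $|f(x_{n+1})|\le r_{n+1}$. Induction and Lemma 1.1(b) give (2.4).

If $m>0$, then $\Phi(a)\le a^2$, $a\le K|f(x_n)|/m^2$ and $a_n\le Kr_n/m^2$ give (2.5). Since $m\le f'\le1+Kt^*$ on $J$, also $|x_{n+1}-x^*|=O(|x_n-x^*|^3)$.

For $\alpha\ge2$, take $f(x)=-\eta+x+x^2/\eta$. Then $y_0=\eta$ and $f(y_0)=\eta$, so $x_n=0$ for all $n$. □

The usual center-Lipschitz condition is two-sided. It controls the first step without reference to $K$, and so gives a larger region.

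**Theorem 2.2.** *Let $f$ satisfy* (1.5), (1.8) *and $|f'(x)-1|\le K_0|x|$ on $J$, with $0<\alpha_0\le1/2$. Suppose that*
$$\alpha<\frac{4(2-2\alpha_0-\alpha_0^2)^2}{\alpha_0^2(4+\alpha_0)}. \tag{2.6}$$
*Start the recurrence* (2.3) *from $r_1=\eta\alpha_0^2(4+\alpha_0)/8$. Then* (1.3) *remains in $J$, and $|x_n-x^*|\le E(r_n)\to0$ for $n\ge1$. If $\alpha_0<1/2$, then* (2.5) *holds for $n\ge1$.*

*For $\sqrt2-1\le\alpha_0\le1/2$, condition* (2.6) *is also necessary for convergence to a root for all such $f$. This remains so if both Lipschitz conditions are imposed on all of $\mathbb R$.*

**Proof.** Put $t_1=\eta(1+\alpha_0/2)$. Then $h(t_1)=K_0(t_1^2-\eta^2)/2=r_1>0$ and $K_0t_1<1$, so $t_1<t^*$. The center condition gives $|x_1-\eta|=|f(\eta)|\le t_1-\eta$. Hence $0<x_1\le t_1$, and
$$|f(x_1)|=\left|\int_\eta^{x_1}(f'-1)\right|\le\frac{K_0}{2}|x_1^2-\eta^2|\le r_1\le h(x_1).$$
So $x_1$ is admissible. Condition (2.6) says exactly that $a_1=Kr_1/\mu(t_1)^2<2$. The induction in Theorem 2.1 therefore applies from $n=1$.

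Now let $\alpha_0\ge\sqrt2-1$, and suppose that (2.6) fails. Put $D=\mu(t_1)\le1/2$, $w=r_1/D$ and $K_1=2D/w$. Then $4K_0\le K_1\le K$. Define $f$ by $f(0)=-\eta$ and
$$f'(x)=\begin{cases}1,&x\le0,\\ 1-K_0x,&0\le x\le t_1,\\ \min\{D+K_1(x-t_1),\,3D\},&x\ge t_1.\end{cases}$$
Both Lipschitz conditions hold on $\mathbb R$, because $3D\le2-D=1+K_0t_1$. We have $x_1=t_1$, $f(x_1)=-r_1$, $y_1=t_1+w$ and $f(y_1)=r_1$. Thus $x_n=t_1$ for all $n\ge1$, and $t_1$ is not a root. □

**Remark 2.1.** For $K\ge K_0$, the usual norm estimates for (1.3) lead to the majorizing sequence $t_0=0$, $s_0=\eta$,
$$t_{n+1}=s_n+\frac{K(s_n-t_n)^2}{2\mu(t_n)},\qquad s_{n+1}=t_{n+1}+\frac{K(t_{n+1}-s_n)(t_{n+1}+s_n-2t_n)}{2\mu(t_{n+1})}. \tag{2.7}$$
We take its most favorable form, with $K_0$ in place of $K$ for $n=0$. If $K=K_0$, then $r_n=h(t_n)$, and (2.4) becomes the bound $|x_n-x^*|\le t^*-t_n$ of [12].

In general, put $b_n=K(s_n-t_n)/\mu(t_n)$. Then $b_1$ is the number $a_1$ of Theorem 2.2. For $n\ge1$, as long as the denominators are positive,
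$$s_{n+1}-t_{n+1}\ge(b_n^2/2+b_n^3/8)(s_n-t_n).$$
If $a_1\ge\sqrt5-1$, these increments never decrease, and the sequence leaves $[0,1/K_0)$. So every criterion that ensures the convergence of (2.7) within this range requires $a_1<\sqrt5-1$, whereas (2.6) requires only $a_1<2$.

If $\alpha_0=1/2$, the increments for $K=K_0$ already sum to $1/K_0$, and they grow with $K$. In that case (2.7) fails for every $K>K_0$.

## 3. Sharp semilocal convergence of (1.4)

For $0<a\le1/2$, the polynomial
$$P_a(s)=as^3-(4-a)s+2$$
decreases on $[0,1]$, and $P_a(1/2)>0>P_a(0.61)$. Let $\xi(a)$ be its root in $(1/2,0.61)$, and define
$$c(a)=2/\xi(a)^2. \tag{3.1}$$

**Lemma 3.1.** *We have $8-5a<c(a)<8.02-5a$.*

**Proof.** Substituting $a=(4\xi-2)/(\xi+\xi^3)$ gives
$$c(a)+5a-8=\frac{2(2\xi-1)^2(1-\xi-\xi^2)}{\xi^2(1+\xi^2)}>0.$$
Put $t=2\xi-1$. Then $1-\xi-\xi^2<(1-4t)/4$, and the denominator exceeds $5/16$. So the fraction is less than $\frac85t^2(1-4t)\le\frac{2}{135}<0.02$. □

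**Lemma 3.2.** *Let $0<a\le1/2$, $A=8.02-5a$, $0<w\le1$, $v>0$ and $\ell=w+v$. Suppose that*
$$\frac w\ell\ge\lambda+(1-\lambda)w-\frac12\big[a(1-\lambda^2)+A\lambda^2\big]w^2\qquad\text{for }\lambda=0,\tfrac16,\tfrac14. \tag{3.2}$$
*Then $v/\ell+w(1-a\ell)>Av^2/2$.*

**Proof.** The bracket equals $a(1-6\lambda^2)+8.02\lambda^2\le\frac12+5.02\lambda^2$. Hence
$$\frac1\ell\ge1-\frac w4,\qquad \frac w\ell\ge\frac16+\frac{5w}6-0.32w^2,\qquad \frac w\ell\ge\frac14+\frac{3w}4-0.41w^2. \tag{3.3}$$
Note that $v<V$ is equivalent to $(w/\ell)(w+V)-w>0$. The polynomial
$$\Big(\frac14+\frac{3w}4-0.41w^2\Big)(w+0.47)-w=0.1175-0.3975w+0.5573w^2-0.41w^3$$
is decreasing, and is positive at $w=0.54$. For $0.54\le w\le1$,
$$\Big(\frac16+\frac{5w}6-0.32w^2\Big)\Big(w+\frac12\Big)-w=\frac{(w-\frac12)^2(106-96w)+5w-\frac32}{300}>0.$$
Therefore
$$v<1/2\ \text{ always},\qquad v<0.47\ \text{ if } w\le0.54. \tag{3.4}$$

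Suppose that the conclusion fails, that is,
$$v/\ell+w\le4.01v^2+a(w\ell-2.5v^2).$$
The right side is affine in $a$. So the same inequality holds with $a$ replaced by $0$ or by $1/2$. We exclude both cases using only (3.3) and (3.4).

*Case 1: $v/\ell+w\le4.01v^2$.* Since $v/\ell+w=v/\ell+\ell-v\ge2\sqrt v-v$, we get $\sqrt v\,(1+4.01v)\ge2$. This forces $v>0.47$, and then $w>0.54$ by (3.4). In this range $v/(w+v)+w$ increases in both variables. Hence
$$\frac v\ell+w>\frac{0.47}{1.01}+0.54>1.0025>4.01v^2,$$
a contradiction.

*Case 2: $Q(v)\ge0$, where $Q(u)=2.76u^2-u/\ell-(\ell-u)(1-\ell/2)$.* The first inequality in (3.3) gives $\ell\le4/3$ and $v\le(2-\ell)^2/\ell$. Since $Q$ is convex and $Q(0)<0$, we have $Q(u)\ge0$ for all $u\ge v$.

Suppose first that $\ell\le1.22$. Write $Q(1/2)=0.69-R(\ell)$, where
$$R(\ell)=\frac1{2\ell}+\Big(\ell-\frac12\Big)\Big(1-\frac\ell2\Big),\qquad R'(\ell)=\frac54-\ell-\frac1{2\ell^2}\le-\frac14.$$
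As $R(1.22)>0.6906$, we get $Q(1/2)<0$, a contradiction.

Suppose now that $\ell>1.22$, and put $\delta=2-\ell\in(0,0.78)$. Then
$$Q(\delta^2/\ell)=\frac{\delta}{\ell^2}\,\big(2.76\delta^3-2\delta^2+5\delta-4\big).$$
The cubic is increasing and is negative at $0.78$. Thus $Q(\delta^2/\ell)<0$, again a contradiction. □

Let $x\in[0,t^*)$ have its Newton point $y$ in $J$. Then (1.4) maps $x$ to
$$T(x)=x-\frac{f(x)}{\sigma(x)},\qquad \sigma(x)=\int_0^1f'(x+\tau(y-x))\,d\tau>0.$$
The map $T$ is continuous on the set of such points. For the majorant function it is
$$H(t)=t+\frac{h(t)}{\mu\big((t+N(t))/2\big)}.$$
With $\kappa=(t^{**}-t)/(t^*-t)$, the computation in [12, Lemma 3.1] gives
$$t^*-N(t)=\frac{t^*-t}{1+\kappa},\qquad t^*-H(t)=\frac{t^*-t}{1+\kappa+\kappa^2}.$$
Since $\kappa$ is nondecreasing in $t$, both $N$ and $H$ are increasing maps of $[0,t^*)$ into itself.

In this section let $t_0=0$ and $t_{n+1}=H(t_n)$. Then $t^*-t_n=3^{-n}t^*$ if $\alpha_0=1/2$, and otherwise
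$$t^*-t_n=\frac{\theta^{3^n}}{1-\theta^{3^n}}(t^{**}-t^*),\qquad\theta=\frac{1-m}{1+m}.$$

**Lemma 3.3.** *Assume* (1.9) *and $\alpha<c(\alpha_0)$, and let $0\le p<x^*$. Then $p<T(p)\le H(p)<t^*$. If $x^*<q\le T(p)$, then both the Newton point of $q$ and $T(q)$ lie in $(p,q)$.*

**Proof.** By Lemma 1.1, $|f(p)|\le h(p)$ and the Newton point of $p$ lies in $(p,N(p)]$. So $\sigma(p)\ge\mu((p+N(p))/2)$, which proves the first assertion.

Put $a=\alpha_0$, $G=|f(p)|\le\eta$ and $g(s)=f(p+sG/\mu(p))/G$ for $s\ge0$. By Lemma 1.1(b),
$$\frac{G}{\mu(p)^2}\le\frac{G}{m^2+2K_0G}\le\eta.$$
Hence $g(0)=-1$, $g'(s)\ge1-as$, and $g'(s)+\alpha s$ is nondecreasing. The Newton point of $p$ corresponds to $w=1/g'(0)\le1$, and $T(p)$ corresponds to $\ell=w/(1+g(w))$. We claim that
$$g(s)<sg'(s),\qquad 0<s\le\ell. \tag{3.5}$$

Suppose instead that $g(s)\ge sg'(s)$ for some such $s$. Integrating $g'(u)\le g'(s)+\alpha(s-u)$ over $[r,s]$ gives
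$$g(r)\ge rg'(s)-\frac\alpha2(s-r)^2,\qquad0\le r\le s. \tag{3.6}$$

*Case 1: $g(w)\ge0$.* Here $s\le\ell\le w\le1$, and (3.6) with $r=0$ gives $\alpha s^2\ge2$. Also,
$$g(w)\ge s(1-as)+\int_s^w(1-au)\,du=w-\frac a2(w^2+s^2).$$
Inserting this into $s(1+g(w))\le w$, we obtain
$$s-\frac a2s^3\le w(1-s)+\frac a2sw^2\le1-s+\frac a2s.$$
This says that $P_a(s)\ge0$. Hence $s\le\xi(a)$ and $\alpha\ge2/s^2\ge c(a)$, contrary to the hypothesis.

*Case 2: $g(w)<0$.* Put $v=\ell-w>0$, so that $g(w)=-v/\ell$. Since $g(s)>0$, we have $w<s\le\ell$. By Lemma 3.1, $\alpha<A=8.02-5a$. Thus (3.6) with $r=w$ gives
$$v/\ell+w(1-a\ell)\le Av^2/2.$$
On the other hand, $w/\ell=\int_0^wg'$. Using $g'(u)\ge1/w-Au$ on $[0,\lambda w]$ and $g'(u)\ge1-au$ on $[\lambda w,w]$, we obtain (3.2). This contradicts Lemma 3.2, and (3.5) is proved.

Now let $s\le\ell$ correspond to $q$, so that $g(s)>0$. By (3.5), its Newton point $s'$ lies in $(0,s)$. Also by (3.5), $g(u)/u$ is strictly increasing on $(0,\ell]$. So the secant line of $g$ through $s'$ and $s$ takes at $0$ the value
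$$\frac{sg(s')-s'g(s)}{s-s'}<0.$$
This line is positive at $s$, so its zero lies in $(0,s)$. □

**Theorem 3.1.** *Let $f$ satisfy* (1.5), (1.7) *and* (1.9), *with $0<\alpha_0\le1/2$ and $\alpha<c(\alpha_0)$. The last condition holds in particular if $\alpha+5\alpha_0\le8$. Then the points $x_n,y_n$ of* (1.4) *remain in $J$, and $\{x_n\}$ converges to $x^*$.*

*Suppose in addition that $f'$ is Lipschitz continuous on $J$, with any constant $M\ge K_0$. Then*
$$|x_n-x^*|\le(M/K_0)^{3^n-1}(t^*-t_n). \tag{3.7}$$
*If also $\alpha_0<1/2$, the convergence is cubic:*
$$|x_{n+1}-x^*|\le\frac{M^2}{4m^2}|x_n-x^*|^3. \tag{3.8}$$

*For every $\alpha_0\in(0,1/2]$ and $\alpha>c(\alpha_0)$, there is a function with Lipschitz derivative satisfying* (1.5), (1.7) *and* (1.9) *for which $y_1\notin J$, so that the iteration leaves the domain of $f$.*

**Proof.** *Convergence.* We may assume that no iterate equals $x^*$. Let $p<x^*$ be an iterate, as $x_0$ is. By Lemma 3.3, either the next iterate lies in $(p,x^*)$, or the following iterates decrease within $(x^*,T(p)]$ until, if ever, one falls into $(p,x^*)$. All their Newton points lie in $J$. So the sequence is well defined, and the iterates to the left of $x^*$ increase.

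If the sequence eventually stays on one side of $x^*$, it is eventually monotone. Then $|f(x_n)|\le|x_{n+1}-x_n|\max_Jf'\to0$, and $x_n\to x^*$.

Otherwise $x^*<t^*$, and the left iterates increase to some $\bar p\le x^*$. There are infinitely many iterates $q_k>x^*$ with $T(q_k)<x^*$, and $T(q_k)\to\bar p$. Each right iterate is at most $T(p)$, where $p$ is the last left iterate before it. Hence a subsequence of $\{q_k\}$ converges to some $q\in[x^*,T(\bar p)]$, and $T(q)=\bar p$.

If $\bar p<x^*$, then $q\ne x^*$, and this contradicts Lemma 3.3. Thus $\bar p=x^*$. The right iterates also tend to $x^*$, since $T(p)\to x^*$ as $p\to x^*$.

*Error estimates.* We have $x_n\le t_n$ and $y_n\le N(t_n)$ by induction. For $x_n<x^*$, the induction step uses Lemmas 1.1(c) and 3.3 and the monotonicity of $N$ and $H$. For $x_n\ge x^*$, it uses $y_n,x_{n+1}\le x_n$. Hence
$$f'(x_n)\ge\mu(t_n),\qquad\sigma(x_n)\ge\bar\mu_n:=\mu\big((t_n+N(t_n))/2\big).$$
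The error bounds for the secant and the tangent give
$$|f(x_{n+1})|\le\frac M2|x_{n+1}-x_n||x_{n+1}-y_n|=\frac{M|f(x_n)f(y_n)|}{2\sigma(x_n)^2}\le\frac{M^2|f(x_n)|^3}{4\mu(t_n)^2\bar\mu_n^2}.$$
Equality holds throughout for $f=-h$ and $M=K_0$. By induction, $|f(x_n)|\le\gamma_nh(t_n)$, where $\gamma_n=(M/K_0)^{3^n-1}\ge1$.

If $x_n\le x^*$, then Lemma 1.1(b) and the concavity of $E$ give $x^*-x_n\le\gamma_nE(h(t_n))$. If $x_n>x^*$, then $x_n-x^*\le\gamma_nh(t_n)/\mu(t_n)$. Both bounds imply (3.7).

If $m>0$, the same two error bounds, evaluated at $x^*$, give
$$|y_n-x^*|\le\frac{M}{2m}|x_n-x^*|^2,\qquad|x_{n+1}-x^*|\le\frac M{2m}|x_n-x^*||y_n-x^*|.$$
This proves (3.8).

*Sharpness.* Let $\eta=1$, $K_0=a=\alpha_0$ and $K=\alpha>c(a)$. Put $B(s)=1/s-1+a/2$. At $\xi=\xi(a)$,
$$B(\xi)=1-a\xi^2/2<(\alpha-a)\xi^2/2.$$
Choose $s<\xi$ so close to $\xi$ that $0<B(s)<(\alpha-a)s^2/2$. There is then a continuous tent function $b\ge0$, vanishing outside $(0,s)$, with integral $B(s)$ and slopes at least $-(\alpha-a)$.

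The function $f(x)=-h(x)+\int_0^xb$ satisfies (1.5), (1.7) and (1.9). We have $y_0=1$ and $f(1)=1/s-1$, so $x_1=s$. Finally,
$$f(s)-sf'(s)=B(s)-1+\frac a2s^2=\frac{P_a(s)}{2s}>0,$$
which means that $y_1<0$. □

**Remark 3.1.** For $M=K=K_0$ and $\alpha_0<1/2$, estimate (3.7) is the estimate of [12, Theorem 3.1]. For $M>K_0$, its right side tends to zero only if $M\theta<K_0$. The convergence and (3.8) need no restriction on the size of $M$.

## 4. Numerical examples

**Example 4.1.** For $b>0$, let
$$f(x)=-\Big(1-\frac x2\Big)^2+\frac b{2\pi}\Big(x-\frac{\sin2\pi x}{2\pi}\Big),\qquad x_0=0.$$
Then $\eta=1$ and
$$f'(x)=1-\frac x2+\frac b{2\pi}(1-\cos2\pi x).$$
The smallest constants are $K_0=1/2$ and $K=b+1/2$, and $J=[0,2]$. Thus $\alpha_0=1/2$ and $\alpha>1/2$. Neither the theorems of [12] nor the sequence (2.7) apply for any $b>0$.

Theorem 2.1 applies for $b<3/2$, and Theorem 3.1 applies for $b\le5$. Table 1 lists rounded iterates. In the second row, the first step crosses the root.

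Table 1. Iterates for Example 4.1

| Method | $b$ | $\alpha$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|---|
| (1.3) | 1 | 1.5 | 1.0908 | 1.1863 | 1.1864 |
| (1.4) | 5 | 5.5 | 0.6469 | 0.5720 | 0.5717 |

**Example 4.2.** Table 2 compares the thresholds for $\alpha$, rounded to two decimals. Its first row is the upper limit, found in Remark 2.1, for any criterion based on (2.7).

Table 2. Thresholds for $\alpha$

| $\alpha_0$ | 0.30 | 0.40 | 0.45 | 0.50 |
|---|---|---|---|---|
| (1.3), sequence (2.7), at most | 10.96 | 3.80 | 2.21 | 0.50 |
| (1.3), Theorem 2.2, same hypotheses | 17.74 | 6.15 | 3.58 | 2.00 |
| (1.3), Theorem 2.1, one-sided center condition | 2.00 | 2.00 | 2.00 | 2.00 |
| (1.4), Theorem 3.1, both conditions one-sided | 6.51 | 6.01 | 5.76 | 5.51 |

## 5. Conclusions

For one real equation, both methods converge up to the existence threshold $\alpha_0=1/2$ with Lipschitz constants several times larger than Kantorovich's condition permits. Under (1.7) and (1.8), the exact criterion for (1.3) is $\alpha<2$. Under (1.7) and (1.9), the exact threshold for (1.4) is $c(\alpha_0)$. The boundary value $\alpha=c(\alpha_0)$ is not treated here.

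We do not claim that (2.6) is sharp for $\alpha_0<\sqrt2-1$. Nor do we claim that $c(\alpha_0)$ remains sharp when the hypotheses are made two-sided or are extended beyond $J$. The proofs depend on the order of $\mathbb R$ and give no result for systems.
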